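\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\tri}{\operatorname{tri}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{A Sharp Cutoff in the Frequency Principle\\ for Fully Trained Two-Layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-layer ReLU networks on the circle, with both layers trained by gradient flow from a balanced random initialization of total mass $M$. For a class of targets built from odd multiples of a frequency $k$, and width $n\ge k^{3+\delta}$, we prove that the frequency principle changes its form at $k\asymp\sqrt M$. Below this cutoff, each component is learned at its kernel rate. Above it, unless $n$ is exponentially large, all neurons condense into $2k$ directions and the output follows a triangle wave with logistic amplitude. Under an explicit condition on the target, the triangle wave is the limit of training. For $\cos kx+\cos 3kx$, about $88\%$ of the higher component is then never learned, although training only the output layer would fit both components. In the neural tangent kernel scaling, the cutoff is $k\asymp n^{1/4}$. We determine the learning times on both sides.
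\end{abstract}

\section{Introduction}\label{sec:intro}
Neural networks trained by gradient methods tend to fit the slowly varying part of a target first. This is the frequency principle, or spectral bias \cite{xu,rahaman}. It is usually read as a statement about speed: high frequencies come late, but a network that can represent them will learn them eventually. Wang and Gu \cite{wanggu} separate capacity from speed for linear classes with a fixed basis, and they leave open the case in which the basis moves during training. We show that a third effect appears in that case. Above a sharp frequency, training can destroy capacity that was present at initialization.

One line of work linearizes the network. The neural tangent kernel (NTK) \cite{jacot} assigns to each frequency a decay rate that is polynomial in the frequency \cite{basri,cao}. The linearization is accurate when the output scale is large \cite{lazy}. For models with a Lipschitz Jacobian, Boix-Adser\`a and Littwin \cite{boix} found the optimal relation between this scale and the training time, with tightness shown by a one-parameter model. They asked about ReLU networks, and about the dynamics just beyond the range of the linearization.

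A second line treats the nonlinear flow. Luo et al.\ \cite{luo} bounded the high-frequency part of the changes made by training, and Zhang et al.\ \cite{zhang} proved lower bounds on learning times for shallow ReLU models. These estimates do not determine what is eventually learned. At infinite width, the flow can converge only to a global minimizer, under suitable hypotheses \cite{chizatbach}, and polynomial rates are known near the target \cite{cccf}. Spurious local minima exist at finite width \cite{safran}, even for planar inputs and arbitrarily wide networks \cite{zimmermann}. From a small initialization, neurons condense into a few directions \cite{maennel,phase}. The result closest to ours is that of Boursier and Flammarion \cite{boursier}, who showed on three data points that this alignment can end at a spurious stationary point. Their example uses a small initialization and the nonsmoothness of the empirical loss.

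We consider the network and the population loss
\begin{equation}\label{eq:net}
h(x)=\sum_{j=1}^n a_j\bigl(\bm w_j\cdot(\cos x,\sin x)\bigr)_+,\qquad J=\tfrac12\norm{h-f}^2,
\end{equation}
where $\norm{\cdot}$ comes from $\ip uv=\frac12\int_0^{2\pi}uv\dd x$. All $a_j\in\mathbb R$ and $\bm w_j\in\mathbb R^2$ follow the gradient flow of $J$, starting from
\begin{equation}\label{eq:init}
\bm w_j(0)=\sqrt{M/n}\,\bm z_j,\qquad a_j(0)=s_j|\bm w_j(0)|.
\end{equation}
All $s_j$ and $\bm z_j$ are independent, and the $s_j$ are uniform signs. The $\bm z_j\ne0$ have a fixed rotation-invariant law with all moments finite and $\mathbb E|\bm z_j|^2=1$, for example Gaussian or uniform on the circle. Up to a change of the time unit, $M=\sqrt n$ is the NTK scaling and $M=1$ is the mean-field scaling. The target is
\begin{equation}\label{eq:target}
f(x)=F(kx),\qquad F(y)=\sum_{l\text{ odd}}b_l\cos ly,\qquad k\text{ even},
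\end{equation}
where $F$ is a fixed trigonometric polynomial. As in \cite{wanggu}, the learning time $T_\eps(lk)$ is the time from which the coefficient of $\cos lkx$ stays within relative error $\eps$ of $b_l$.

We have three results. First, when $k\ll\sqrt M$, Theorem~\ref{thm:low} shows that the fully trained network follows the kernel prediction.

Second, our main result, Theorem~\ref{thm:high}, describes the nonlinear dynamics when $k\ge C\sqrt M$ and $k^{3+\delta}\le n\le\ee^{ck^2}$. Under a shape condition on $F$, every neuron joins one of $2k$ clusters, and the output is a triangle wave whose amplitude solves a logistic equation. If the peak of $F$ exceeds that of its best triangular approximation, this description holds for all time. The network then converges to the projection of $f$ onto a \emph{single} function.

Third, Corollary~\ref{cor:times} gives the learning times. For $f=\cos kx+\cos3kx$, $0.1\le\eps\le0.8$, $M\le\sqrt n$ and $n$ in the range above, with probability tending to one,
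\begin{equation}\label{eq:summary}
\begin{aligned}
k\ll\sqrt M&:& T_\eps(k)&\sim\frac{\pi k^2}{M}\log\frac1\eps,& T_\eps(3k)&\sim9\,T_\eps(k),\\
k\gg\sqrt M&:& T_\eps(k)&\sim\frac{9k^2}{20}\log\frac{k^2}{M},& T_\eps(3k)&=\infty.
\end{aligned}
\end{equation}
A network in the NTK scaling therefore fits this target when $k\ll n^{1/4}$, and never fits it when $Cn^{1/4}\le k\le n^{1/3-\delta}$. The failure needs neither a small initialization nor a finite sample. Table~\ref{tab:compare} places these results among earlier ones.

\begin{table}[ht]
\centering\footnotesize
\caption{Results on frequency-dependent learning and on condensation.}\label{tab:compare}
\begin{tabular}{@{}p{.22\textwidth}p{.33\textwidth}p{.38\textwidth}@{}}
\toprule
Work & Setting & Conclusion\\
\midrule
Wang and Gu \cite{wanggu} & Fixed finite basis & Capacity bounds; conditions for learning order\\
Basri et al.\ \cite{basri}, Cao et al.\ \cite{cao} & Networks close to their linearization & Rates polynomial in the frequency\\
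Zhang et al.\ \cite{zhang} & Trained shallow ReLU models & Lower bounds on learning times\\
Boursier and Flammarion \cite{boursier} & Small initialization; three data points & Convergence to a spurious stationary point\\
\midrule
This work & Both layers trained on the circle; mean-field through NTK scaling & Cutoff $k\asymp\sqrt M$; learning curves on both sides; exact limit above the cutoff\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} sets up the dynamics and two symmetric solutions. Section~\ref{sec:cond} controls the random network until its neurons have condensed. Section~\ref{sec:times} proves the main theorems and gives examples, and Section~\ref{sec:concl} discusses their scope.

\section{Notation and preliminary results}\label{sec:prelim}
Throughout, $k\to\infty$ through even integers, $n$ and $M$ depend on $k$, and $\kappa=M/k^2$. ``With high probability'' means with probability tending to one. Constants $c,C>0$ do not depend on $k,n,M$ or time. A function $v$ is \emph{antiperiodic} if $v(x+\pi/k)=-v(x)$. We put $x_i=i\pi/k$ for $0\le i<2k$. For nonnegative numbers $X_0,\dots,X_{2k-1}$, the letter $X$ alone denotes $(\frac1{2k}\sum_iX_i^2)^{1/2}$, so that $\max_iX_i\le\sqrt{2k}\,X$.

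Above the cutoff we use two conditions on the target:
\begin{align}
&G(y):=\int_0^yF>0\ \text{ for }0<y<\pi,\qquad F(0)=\max|F|;\tag{F1}\label{F1}\\
&A_*:=\frac{12}{\pi^2}\sum_l\frac{b_l}{l^2}<F(0).\tag{F2}\label{F2}
\end{align}
Under \eqref{F1}, $A_*=12\pi^{-2}\int_0^{\pi/2}G>0$. Multiplying $f$ and $M$ by the same constant only rescales the output and time. In all proofs that assume \eqref{F1} we therefore take $F(0)=1$.

\subsection{Masses and angles}
Let $\sigma_\theta(x)=(\sin(x-\theta))_+$ and $\G v(\theta)=\ip v{\sigma_\theta}$. For continuous $v$, differentiation gives
\begin{equation}\label{eq:G}
(\G v)''+\G v=\tfrac12\bigl(v+v(\cdot+\pi)\bigr),\qquad \norm{\G v}_{C^1}:=\max\{\norm{\G v}_\infty,\norm{(\G v)'}_\infty\}\le\norm v.
\end{equation}
In particular, $\G\cos(j\,\cdot)=-\cos(j\,\cdot)/(j^2-1)$ for even $j$.

Write $\bm w_j=\rho_j(-\sin\theta_j,\cos\theta_j)$ and $g=\G(f-h)$. The gradient flow reads $\dot a_j=\rho_jg(\theta_j)$, $\dot\rho_j=a_jg(\theta_j)$, $\dot\theta_j=(a_j/\rho_j)g'(\theta_j)$. It preserves $a_j=s_j\rho_j$. We call $\rho_j^2$ the mass of neuron $j$.

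As is standard \cite{chizatbach,conic}, we embed this flow in a more general system. Take a probability space of labels with measure $\nu$. Each label has a fixed sign $s$, a mass density $m(t)>0$ and an angle $\theta(t)\in\mathbb R$, with
\begin{equation}\label{eq:flow}
\dot m=2s\,m\,g(\theta),\qquad\dot\theta=s\,g'(\theta),\qquad g=\G(f-h),\qquad h=\int s\,m\,\sigma_\theta\dd\nu.
\end{equation}
To recover \eqref{eq:net}, partition the labels into any $n$ sets of positive measure, and spread the mass of neuron $j$ evenly over the $j$th set. By \eqref{eq:G}, the system is locally Lipschitz in $(\log m,\theta)$ for the supremum norm. Moreover,
\begin{equation}\label{eq:hdot}
\ip{\dot h}v=\int m\,\bigl(2g\,\G v+g'(\G v)'\bigr)(\theta)\dd\nu,\qquad \dot J=-\int m\,(2g^2+g'^2)(\theta)\dd\nu.
\end{equation}
Thus $\norm g_{C^1}$ stays bounded, and solutions are unique and global. We omit $\mathrm d\nu$ from integrals over labels.

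\subsection{Comparison of two solutions}
For two solutions $(m,\theta)$ and $(\tilde m,\tilde\theta)$ with the same labels and signs, set
\[
\xi=\theta-\tilde\theta,\qquad\beta=\log(m/\tilde m),\qquad u=\G(h-\tilde h)=\tilde g-g,\qquad\psi(\beta)=\ee^\beta-1-\beta.
\]
We will use the elementary bound $|\ee^\beta-1|\le C(\sqrt{\psi(\beta)}+\psi(\beta))$. For a set $B$ of labels, let
\[
Q_B=\frac12\int_B\tilde m\,\bigl(\psi(\beta)+\xi^2\bigr),
\]
and write $Q$ when $B$ contains all labels. Combining a relative entropy with a transport cost in this way follows the analysis of conic particle methods in \cite{conic}.

\begin{lemma}\label{lem:compare}
There is a remainder $\mathcal R$ with $|\mathcal R|\le\frac12\norm{u''}_\infty\int_B\tilde m\xi^2$ such that
\begin{equation}\label{eq:QB}
\begin{aligned}
\dot Q_B={}&\int_Bs\tilde g(\tilde\theta)\,\tilde m\,(\psi(\beta)+\xi^2)+\int_Bs(m-\tilde m)\bigl(\tilde g(\theta)-\tilde g(\tilde\theta)\bigr)\\
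&+\int_Bs\tilde m\xi\bigl(\tilde g'(\theta)-\tilde g'(\tilde\theta)\bigr)-\int_Bs\bigl(mu(\theta)-\tilde mu(\tilde\theta)\bigr)+\mathcal R.
\end{aligned}
\end{equation}
The first two integrals are at most $C\norm{\tilde g}_{C^1}Q_B$. Over all labels, the fourth integral equals $\norm{h-\tilde h}^2$. Consequently,
\begin{equation}\label{eq:Q}
\dot Q\le-\norm{h-\tilde h}^2+\bigl(2\norm{\tilde g''}_\infty+\norm{u''}_\infty+C\norm{\tilde g}_{C^1}\bigr)Q.
\end{equation}
\end{lemma}

\begin{proof}
Differentiating the factor $\tilde m$ gives the first integral. Differentiating $\beta$ and $\xi$ gives
\[
\int_Bs(m-\tilde m)\bigl(g(\theta)-\tilde g(\tilde\theta)\bigr)+\int_Bs\tilde m\xi\bigl(g'(\theta)-\tilde g'(\tilde\theta)\bigr).
\]
Substituting $g=\tilde g-u$ and using $|u(\theta)-\xi u'(\theta)-u(\tilde\theta)|\le\frac12\norm{u''}_\infty\xi^2$ proves \eqref{eq:QB}. The bound on the second integral follows from $|\ee^\beta-1|\min\{|\xi|,1\}\le C(\psi(\beta)+\xi^2)$. Finally, $\int smu(\theta)=\ip{h-\tilde h}h$ and $\int s\tilde mu(\tilde\theta)=\ip{h-\tilde h}{\tilde h}$.
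\end{proof}

The next lemma converts $L^2$ bounds into uniform bounds.

\begin{lemma}\label{lem:sup}
Fix $R\ge\pi$ and let $I_i=[x_i-R/k,x_i+R/k]$. Suppose that the labels are divided into cells $\mathcal C_i$ of measure $1/(2k)$, and that $\theta,\tilde\theta\in I_i$ on $\mathcal C_i$. Put
\[
H_i=\sup_{I_i\cup(I_i+\pi)}|h-\tilde h|,\qquad D_i=2k\int_{\mathcal C_i}\bigl(m|\xi|+k^{-1}|m-\tilde m|\bigr).
\]
Then $H\le C\norm{h-\tilde h}+CD/k$ and $\norm{h-\tilde h}_\infty\le C\sqrt k\,\norm{h-\tilde h}+C\max_iD_i/k$.
\end{lemma}

\begin{proof}
Let $I$ be $I_i$ or $I_i+\pi$, and write $j\sim i$ if $I_j$ meets $I_i\cup(I_i+\pi)$. There are at most $C$ such $j$. For a label in one of these cells, $|m\sigma_\theta-\tilde m\sigma_{\tilde\theta}|\le m|\xi|+C|m-\tilde m|/k$ on $I$. The other labels have no kink in $I$, so their contribution is a combination $v$ of $\sin x$ and $\cos x$ there. Such a function satisfies $\sup_I|v|\le C\sqrt k\norm v_{L^2(I)}$. Hence
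\[
\sup_I|h-\tilde h|\le C\sqrt k\,\norm{h-\tilde h}_{L^2(I)}+\frac Ck\sum_{j\sim i}D_j.
\]
The intervals cover the circle with bounded overlap, which gives both claims.
\end{proof}

\subsection{Two symmetric solutions}
The first solution consists of $2k$ equal clusters. Let $\Delta=\frac1{2k}\sum_i(-1)^{i+1}\sigma_{x_i}$. This is the antiperiodic solution of $\Delta''+\Delta=k^{-1}\sum_i(-1)^{i+1}\delta_{x_i}$. Therefore, for $|x|\le\pi/k$,
\begin{equation}\label{eq:Delta}
\Delta(x)=\frac{\sin(\pi/(2k)-|x|)}{2k\cos(\pi/(2k))}=\frac\pi{4k^2}\bigl(\tri(kx)+O(k^{-2})\bigr).
\end{equation}
Here $\tri y=8\pi^{-2}\sum_{l\text{ odd}}l^{-2}\cos ly$ is the triangle wave, equal to $1-2|y|/\pi$ for $|y|\le\pi$. We have $\norm\Delta_\infty\le Ck^{-2}$ and $\norm{\Delta'}_\infty\le Ck^{-1}$. For antiperiodic $v$,
\begin{equation}\label{eq:anti}
\G v(\theta)=-\ip v{\Delta(\cdot-\theta)}.
\end{equation}
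Place mass $\mm(t)/(2k)$ with sign $(-1)^{i+1}$ at each $x_i$. The output is $\mm\Delta$, and $g$ is even and antiperiodic, so $g'(x_i)=0$. This \emph{lattice solution} satisfies \eqref{eq:flow} exactly when
\begin{equation}\label{eq:logistic}
\dot\mm=2\lambda\mm,\qquad\lambda=\lambda_0-\mm\norm\Delta^2,\qquad\lambda_0=\ip f\Delta=\sum_l\frac{b_l}{l^2k^2-1}.
\end{equation}
We call $A(t)=\pi\mm(t)/(4k^2)$ its amplitude. The equilibrium $\mm_*=\lambda_0/\norm\Delta^2$ has amplitude $A_*+O(k^{-2})$.

The second solution is the \emph{infinite-width solution} $(\bar m,\bar\theta)$. Its labels are $(s,y)\in\{\pm1\}\times[0,2\pi)$ with the uniform measure, and it starts from $\bar m=M$, $\bar\theta=y$. The maps $(s,\theta)\mapsto(-s,\theta+\pi/k)$ and $(s,\theta)\mapsto(s,\pi-\theta)$ preserve its initial distribution. They act on outputs by $h\mapsto-h(\cdot-\pi/k)$ and $h\mapsto h(-\,\cdot)$, and both of these fix $f$. By uniqueness, the symmetries persist in time; see \cite{hajjar} for this principle. Hence $\bar h$ and $\bar g$ are even and antiperiodic, and $\bar g'(x_i)=0$.

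\begin{lemma}\label{lem:ref}
For all $t$, $\norm{\bar g}_\infty\le Ck^{-2}$ and $\norm{\bar g'}_\infty\le Ck^{-1}$. For $t\le ck^2$, we have $M/2\le\bar m\le2M$ and
\[
k\norm{(\bar g-\G f)'}_\infty+\norm{(\bar g-\G f)''}_\infty\le C\kappa\min\{1,t\}.
\]
\end{lemma}

\begin{proof}
Since $\bar h(0)=0$, we have $\norm{f-\bar h}\le\norm f$. The bounds on $\bar g$ follow from \eqref{eq:anti}, and they imply the bound on $\bar m$. Averaging over the shifts $x_i$ gives $\bar h=-\int s\bar m\,\Delta(\cdot-\bar\theta)$. Thus $\norm{\bar h}_\infty\le C\kappa$, and $\bar h$ is $C\kappa$-Lipschitz in time. Apply \eqref{eq:anti} and \eqref{eq:G} to $\G f-\bar g=\G\bar h$.
\end{proof}

\subsection{Wells and ridges}
Assume \eqref{F1}, and fix $0<r<1/10$ with $F\ge0.995$ on $[-r,r]$. For a sign $s$, the points $x_i$ with $(-1)^{i+1}=s$ are \emph{wells} and the other $x_i$ are \emph{ridges}. \emph{Near} means at distance less than $r/k$. Let $\Phi_{\tau,t}$ be the flow map of $\dot\theta=sg'(\theta)$ from time $\tau$ to time $t$.

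\begin{lemma}\label{lem:wells}
There are $0<\gamma<10^{-3}$ and $t_r>0$, depending only on $F$, with the following property. Suppose that on $[0,T]$
\[
k\norm{(g-\G f)'}_\infty+\norm{(g-\G f)''}_\infty\le\gamma+\varrho(t),\qquad\varrho\ge0,\qquad\int_0^T\varrho\dd t\le\gamma.
\]
Then, for large $k$ and $0\le\tau\le t\le T$:
\begin{enumerate}
\item[(a)] If $\theta$ is not near a ridge, then $\Phi_{\tau,t}(\theta)$ stays between the same two ridges. It is near the well between them for $t\ge\tau+t_r$, and $\Phi_{\tau,t}'(\theta)\le C\ee^{-(t-\tau)/2}$.
\item[(b)] If $\Phi_{0,t}(\theta)$ is not near a well, then $\Phi_{0,t}'(\theta)\ge c\,\ee^{t/2}$.
\item[(c)] $|\Phi_{\tau,t}(\theta)-\theta|\le7/k$ for every $\theta$.
\item[(d)] In an interval of length $\pi/k$, the fraction of points $\theta$ for which $\Phi_{0,t}(\theta)$ is not near a well is at most $C\ee^{-t/2}$.
\end{enumerate}
\end{lemma}

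\begin{proof}
For a well $x_i$, the variable $z=k(\theta-x_i)$ solves $\dot z=-G(z)+p(t,z)$ with $|p|+|\partial_zp|\le2\gamma+\varrho$. Let $a=\min_{[r/2,\pi-r/2]}G>0$, and take $\gamma<\min\{a/4,r/4,10^{-3}\}$. While $r/2\le|z|\le\pi-r/2$, the derivative of $|z|$ is at most $-a/2+\varrho$. A trajectory starting in $|z|\le\pi-r$ therefore never reaches $|z|=\pi-r/2$. It enters $|z|\le r/2$ within time $t_r=2\pi/a$, and then stays in $|z|<r$.

Next, $\log\Phi'_{\tau,t}$ is the time integral of $-F(z)+\partial_zp$. Here $F\ge0.995$ near wells and $F\le-0.995$ near ridges. This completes (a). It also gives (b), since by (a) such a trajectory is near a ridge during $[0,t-t_r]$. A trajectory that leaves the vicinity of a ridge is confined to an adjacent interval between ridges, which proves (c). A change of variables, with (b) and (c), gives (d).
\end{proof}

\section{Finite-width deviations and condensation}\label{sec:cond}
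We now compare the random network with the infinite-width solution. Fix $\delta>0$ and assume $n\ge k^{3+\delta}$. We consider a low-frequency case and a high-frequency case:
\begin{enumerate}
\item[(L)] $\tau_2k^2\le M\le\sqrt n$ for a fixed $\tau_2\ge1$. Put $N=n$ and $T=\tau_2/\kappa$.
\item[(H)] Condition \eqref{F1} holds and $0<M\le c_0k^2$. Put $N=\min\{n,\ee^{c_0k^2}\}$ and $T=8F(0)^{-1}\log N$.
\end{enumerate}
The constant $c_0=c_0(F)<1$ is chosen so small that Lemmas~\ref{lem:ref} and~\ref{lem:wells} apply to $\bar g$ on $[0,T]$ with $\varrho=0$, that $2M<\mm_*$, and that $\ee^{2\lambda_0T}\le2$. In both cases, set $K=\max\{1,\kappa\}$ and $\eta=N^{-1/2}\log k$. For some $\delta_1>0$ and all large $k$,
\begin{equation}\label{eq:eta}
k^{3/2}\eta\le N^{-2\delta_1}.
\end{equation}

\subsection{Deviation bounds}
We give the network the labels $(s,y)$ of the infinite-width solution. List the neurons of sign $s$ by increasing initial angle, and assign to them consecutive subintervals of $[0,2\pi)$ with lengths proportional to their initial masses. Let
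\[
W_s(x)=\frac2n\sum_j|\bm z_j|^2\,\mathbf 1\{s_j=s,\ \theta_j(0)\le x\}.
\]
Symmetrization and Doob's inequality give $\mathbb E\sup_x|W_s(x)-x/(2\pi)|\le Cn^{-1/2}$. Initially $m=MW_s(2\pi)$, and $\theta$ is the quantile function of $W_s/W_s(2\pi)$ evaluated at $y/(2\pi)$. Define $\xi,\beta,u,Q$ relative to $(\bar m,\bar\theta)$. Then the event
\[
\mathcal E=\Bigl\{\sup\bigl(|\xi(0)|+|\beta(0)|\bigr)\le\eta,\quad\max_j|\bm z_j|^2\le n^{1/6}\Bigr\}
\]
has high probability. Let $\mathcal C_i$ consist of the labels with $y$ within $\pi/(2k)$ of $x_i$ modulo $2\pi$, and put $Z_i=2k\int_{\mathcal C_i}(|\xi|+|\beta|/k)$.

In case (H), inequality \eqref{eq:Q} alone loses a large power of $N$, because the ridges are unstable. The next proposition avoids this loss by using the fact that few labels remain near the ridges. Glasgow, Wu and Bruna \cite{glasgow} overcome a related obstacle for high-dimensional problems.

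\begin{proposition}\label{prop:dev}
On $\mathcal E$, for large $k$ and all $t\le T$,
\begin{gather}
\int_0^T\bigl(k\norm u_{C^1}+\norm{u''}_\infty\bigr)\dd t\le N^{-\delta_1},\label{eq:boot}\\
MZ^2+\min\{t,1/K\}\,\norm{h-\bar h}^2\le\Xi M\eta^2.\label{eq:dev}
\end{gather}
Here $\Xi$ is a constant in case (L), and $\Xi=N^{o(1)}$ in case (H).
\end{proposition}

\begin{proof}
We work on the largest interval $[0,T']\subset[0,T]$ over which the integral in \eqref{eq:boot} is at most $N^{-\delta_1}$. We prove \eqref{eq:dev} there and show that the integral is $o(N^{-\delta_1})$. This forces $T'=T$.

On $[0,T']$, Lemma~\ref{lem:ref} gives $m\asymp\bar m\asymp M$, and hence $MZ^2\le CQ$. Both $\theta$ and $\bar\theta$ stay within $C/k$ of $y$. In case (L) this follows from $T\le1$. In case (H) it follows from Lemma~\ref{lem:wells}, which applies to $g$ with $\varrho=k\norm u_{C^1}+\norm{u''}_\infty$. Thus Lemma~\ref{lem:sup} applies for some fixed $R$. With $E=\frac12\norm{h-\bar h}^2$, it gives
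\begin{equation}\label{eq:H}
H\le C\sqrt E+CMZ/k,\qquad\text{so}\qquad\kappa H^2\le CKE+CK^2MZ^2.
\end{equation}
Put $V_i=\sup_{I_i}(|u|+|u'|)$. By \eqref{eq:G}, $|u''|\le V_i+H_i$ on $I_i$.

\emph{Step 1: the output error.} Let $\Psi=2\bar gu+\bar g'u'$. By \eqref{eq:hdot},
\[
\dot E=-\int m\,(2u^2+u'^2)(\theta)+\int\bigl(m\Psi(\theta)-\bar m\Psi(\bar\theta)\bigr).
\]
For every $\theta\in I_i$, we have $V_i\le|u(\theta)|+|u'(\theta)|+C(V_i+H_i)/k$. The first term is therefore at most $-cMV^2+C\kappa H^2$. On $I_i$, Lemma~\ref{lem:ref} gives $|\Psi|\le CV_i/k$ and $|\Psi'|\le C(KV_i+H_i/k)$. The second term is therefore at most $CMZ(KV+H/k)$. Young's inequality and \eqref{eq:H} yield
\begin{equation}\label{eq:E}
\dot E\le-cMV^2+CKE+CK^2MZ^2.
\end{equation}

\emph{Step 2: early times.} Let $\omega(t)=\min\{t+1/N,1/K\}$, and let $\alpha>0$ be a small constant. Since $\dot\omega\le1$ and $\omega K\le1$, inequalities \eqref{eq:Q} and \eqref{eq:E} give
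\[
\frac{\mathrm d}{\mathrm dt}(Q+\alpha\omega E)\le-c\,\omega MV^2+(CK+\norm{u''}_\infty)Q.
\]
Initially $Q\le CM\eta^2$ and $\omega E\le CM^2\eta^2/N\le CM\eta^2$. Hence
\begin{equation}\label{eq:early}
Q+\omega E+M\int_0^t\omega V^2\dd\tau\le C\ee^{CKt}M\eta^2.
\end{equation}
This proves \eqref{eq:dev} in case (L). In case (H), set $t_0=\sqrt{\log N}$ and $t_1=t_0+t_r$. Then \eqref{eq:early} proves \eqref{eq:dev} for $t\le t_1$. Since $\int_0^t\omega^{-1}\le\log N+Kt$, it also gives $\int_0^tV\le N^{o(1)}\eta$ for $t\le t_1$. Steps 3 and 4 concern case (H) with $T'>t_1$.

\emph{Step 3: labels close to a ridge.} Let $S$ be the set of labels for which $\bar\theta(t_0)$ is within $2r/k$ of a ridge. By Lemma~\ref{lem:wells}(d), $S$ occupies a fraction at most $C\ee^{-t_0/2}$ of each cell. Let $\Phi$ be the flow map of the network for the sign $s$. Differentiating $\Phi_{\tau,t}(\bar\theta(\tau))$ in $\tau$ gives
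\[
|\xi(t)|\le\Phi_{0,t}(y+\eta)-\Phi_{0,t}(y-\eta)+\int_0^t\Phi'_{\tau,t}(\bar\theta(\tau))\,V_i(\tau)\dd\tau\qquad\text{on }\mathcal C_i.
\]
The integral of the first difference over an interval $y_-\le y\le y_+$ of length $\pi/k$ equals
\[
\int_{-\eta}^\eta\bigl(\Phi_{0,t}(y_++v)-\Phi_{0,t}(y_-+v)\bigr)\dd v\le C\eta/k,
\]
by Lemma~\ref{lem:wells}(c). Where $\bar\theta(\tau)$ is not near a ridge, $\Phi'_{\tau,t}(\bar\theta(\tau))\le C$ by part (a). Where it is near a ridge, $\partial_y\bar\theta(\tau)\ge c\,\ee^{\tau/2}$ by part (b). The integral of $\Phi'_{\tau,t}(\bar\theta(\tau))$ over the latter $y$ is thus at most $C\ee^{-\tau/2}|\Phi_{\tau,t}(I_i)|\le C\ee^{-\tau/2}/k$. Therefore
\[
2k\int_{\mathcal C_i\cap S}|\xi(t)|\le C\eta+C\int_0^t(\ee^{-\tau/2}+\ee^{-t_0/2})V_i\dd\tau.
\]
Put $Y_i=2k\int_{\mathcal C_i\cap S}(|\xi|+|\beta|)$. Using $|\dot\beta|\le2V_i+C|\xi|$ and Minkowski's inequality, we obtain for $t\ge t_1$
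\[
Y(t)\le CT\Bigl(\eta+\int_0^{t_1}V\dd\tau+\ee^{-t_0/2}\int_{t_1}^tV\dd\tau\Bigr).
\]
Since $T^3\ee^{-t_0}\to0$, it follows that
\begin{equation}\label{eq:Y}
Y(t)^2\le N^{o(1)}\eta^2+o(1)\int_{t_1}^tV^2\dd\tau.
\end{equation}

\emph{Step 4: the other labels.} Let $B$ be the complement of $S$. From $|\dot\xi|\le C|\xi|+\norm{u'}_\infty$ we get $k|\xi(t_0)|\le C\ee^{Ct_0}N^{-\delta_1}<r$. By Lemma~\ref{lem:wells}(a), on $B$ the angles $\theta$ and $\bar\theta$ are near the same well for all $t\ge t_1$. There $s\bar g''\le-1/2$. The fourth integral in \eqref{eq:QB} differs from $2E$ by at most $CMVY$. Hence
\[
\dot Q_B\le-2E-\frac12\int_B\bar m\xi^2+CMVY+(C/k+\norm{u''}_\infty)Q_B.
\]
Also $MZ^2\le C\int_B\bar m\xi^2+Ck^{-2}Q_B+CMY^2$. Adding a small multiple of \eqref{eq:E}, with $K=1$, gives
\[
\frac{\mathrm d}{\mathrm dt}(Q_B+\alpha E)\le-cMV^2+CMY^2+(C/k+\norm{u''}_\infty)Q_B.
\]
By \eqref{eq:Y}, the quantity $P=Q_B+\alpha E+cM\int_{t_1}^tV^2\dd\tau$ satisfies
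\[
\dot P\le N^{o(1)}M\eta^2+\bigl(o(1)+\norm{u''}_\infty\bigr)P.
\]
Since $T=8\log N$, Gronwall's inequality and \eqref{eq:early} give $P\le N^{o(1)}M\eta^2$. Together with \eqref{eq:Y}, this proves \eqref{eq:dev}.

\emph{Step 5: closing the argument.} In both cases we now have $KT\le N^{o(1)}$ and $\int_0^{T'}\omega V^2\le N^{o(1)}\eta^2$. Thus $\int_0^{T'}V\le N^{o(1)}\eta$. Also $\int_0^T\omega^{-1/2}\le N^{o(1)}K^{-1/2}$, $\omega E\le N^{o(1)}M\eta^2$ and $M/K\le k^2$. So \eqref{eq:H} gives $\int_0^{T'}H\le N^{o(1)}k\eta$. The integrand in \eqref{eq:boot} is at most $C\sqrt k\,(kV+H)$. Its integral is at most $N^{o(1)}k^{3/2}\eta$, which is $o(N^{-\delta_1})$ by \eqref{eq:eta}.
\end{proof}

\subsection{Condensation of all neurons}
We now assume (H). A label is \emph{late} if its angle $\theta$ is near a ridge throughout $[0,2\log N]$. Even one late neuron could later grow and change the limit, so an estimate on their total mass does not suffice.

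\begin{lemma}\label{lem:late}
On $\mathcal E$, the late labels have measure at most $Ck\eta$. If $n\le\ee^{c_0k^2}$, then with high probability no neuron is late.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:wells}(b), the initial angles that stay near a given ridge form an interval of length at most $C/(kN)$. The corresponding labels have measure at most $C\eta$. This proves the first claim.

Now let $N=n$ and $t_*=2\log n$. Fix $j$, and condition on all the initial data except $\theta_j(0)$, which is uniform. Suppose that two values of $\theta_j(0)$ both give initial data in $\mathcal E$, and both make neuron $j$ late at the same ridge. Compare the two networks $h,\tilde h$, using the neurons as labels. Let $\zeta(t)$ be the difference between the two angles of neuron $j$. Then $Q(0)\le Mn^{-5/6}\zeta(0)^2\le n^{-1/6}\zeta(0)^2$.

Apply \eqref{eq:boot} to each network. Since $\max|F|=1$, the coefficient of $Q$ in \eqref{eq:Q} is at most $2.02$ plus a function with integral $o(1)$. Therefore
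\begin{equation}\label{eq:feedback}
\int_0^{t_*}\ee^{-2.02t}\norm{h-\tilde h}^2\dd t\le Cn^{-1/6}\zeta(0)^2.
\end{equation}
On the other hand, $|\dot\zeta-a(t)\zeta|\le\norm{h-\tilde h}$, where $a(t)$ is the average of $s_j\tilde g''$ between the two angles. Both angles are near the ridge, so $\int_0^ta\ge0.99t-1$. By \eqref{eq:feedback} and the Cauchy--Schwarz inequality,
\[
\bigl|\ee^{-\int_0^{t_*}a}\zeta(t_*)-\zeta(0)\bigr|\le C\int_0^{t_*}\ee^{-0.99t}\norm{h-\tilde h}\dd t\le C\sqrt{\log n}\;n^{0.04-1/12}|\zeta(0)|\le\tfrac12|\zeta(0)|.
\]
Since $|\zeta(t_*)|\le2r/k$, we conclude that $|\zeta(0)|\le Cn^{-1.98}/k$. The values of $\theta_j(0)$ under consideration thus form a set of at most this diameter. Summing over the $k$ ridges and the $n$ neurons, the probability that $\mathcal E$ holds and some neuron is late is at most $Cn^{-0.98}$.
\end{proof}

From now on we work on the event that $\mathcal E$ and the conclusions of Lemma~\ref{lem:late} hold. Let $\mu(t)$ be the mass of the late labels. Then
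\begin{equation}\label{eq:mu}
\mu\equiv0\quad\text{if }n\le\ee^{c_0k^2};\qquad k=N^{o(1)}\text{ and }\mu(T)\le MN^{-1/2+o(1)}\quad\text{otherwise}.
\end{equation}
By Lemma~\ref{lem:wells}(a), every other label is near a well of its own sign during $[T/2,T]$. Those near $x_i$ form \emph{cluster} $i$. Let $h^c$ be the output of the clusters. Let $\mu_i$ be the mass of cluster $i$ at time $T$, and $d_i$ its largest distance from $x_i$ at that time. Finally, let $\mm$ solve \eqref{eq:logistic} with $\mm(T)=\int\bar m(T)$. By the choice of $c_0$, we have $M/4\le\mm(0)\le2M$ and $0<\lambda\le\lambda_0$ at all times.

\begin{lemma}\label{lem:clusters}
Put $\upsilon_i=|2k\mu_i/\mm(T)-1|$. At time $T$,
\[
k^{-2}\upsilon^2+d^2+\mm^{-1}\norm{h^c-\mm\Delta}^2\le N^{-1+o(1)}.
\]
\end{lemma}

\begin{proof}
The points $x_i$ are equilibria of the infinite-width flow. By symmetry, the labels between two consecutive ridges carry mass $\mm(T)/(2k)$ at time $T$. Apply Lemma~\ref{lem:wells}(d) at time $T/2$ and then part (a). Outside a set of measure $CN^{-2}$, the angle $\bar\theta(T)$ is within $CN^{-2}$ of its well. Hence $\norm{\bar h-\mm\Delta}\le CMN^{-2}$. With \eqref{eq:dev} and \eqref{eq:mu}, this bounds the third term.

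Let $0\le\chi_i\le1$ be a $Ck$-Lipschitz function that equals one near $x_i$ and vanishes beyond distance $2r/k$. Then
\[
\int m\chi_i(\theta)=\mu_i+O(\mu),\qquad\int\bar m\chi_i(\bar\theta)=\frac{\mm}{2k}+O(MN^{-2}).
\]
The two integrals differ by at most $CM\sum_{j\sim i}Z_j$. Thus $\upsilon\le Ck(Z+N^{-2}+\mu/M)$, which bounds the first term.

By Lemma~\ref{lem:wells}(a) on $[T/2,T]$, each cluster has diameter at most $CN^{-2}$. The labels in $\mathcal C_i$ of sign $(-1)^{i+1}$ belong to cluster $i$ and have $|\bar\theta(T)-x_i|\le CN^{-2}$. They make up half of $\mathcal C_i$, so one of them has $|\xi|\le2Z_i$. Hence $d_i\le2Z_i+CN^{-2}$, which bounds the second term.
\end{proof}

\section{Learning times and frequency order}\label{sec:times}

\subsection{Below the cutoff}
When $k^2$ is small compared with $M$, the target is fitted before the neurons have moved by a wavelength.

\begin{theorem}\label{thm:low}
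Fix $0<\tau_1\le1\le\tau_2$, and let $\tau_2k^2\le M\le\sqrt n$. With high probability, for all $\tau\in[\tau_1,\tau_2]$, the output at time $t=\tau k^2/M$ satisfies
\[
\Bigl\|h-\sum_lb_l\bigl(1-\ee^{-\tau/(\pi l^2)}\bigr)\cos(lk\,\cdot)\Bigr\|\le C(\tau+\tau^2)\frac{k^2}M+o(1),
\]
where $C$ depends only on $F$. In particular, for each $\eps>0$ there is $C_\eps$ such that, if $C_\eps k^2\le M\le\sqrt n$, then with high probability $\norm{h-f}\le\eps$ for all $t\ge C_\eps k^2/M$.
\end{theorem}

\begin{proof}
Here $n\ge k^4$, so we are in case (L). By \eqref{eq:dev}, $\norm{h-\bar h}^2\le\Xi M^2\log^2k/(\tau_1nk^2)=o(1)$. It remains to describe $\bar h$. Define
\[
\mathcal A_t(v,w)=\int\bar m\,\bigl(2\,\G v\,\G w+(\G v)'(\G w)'\bigr)(\bar\theta).
\]
For each sign, the distribution of mass over angles has density $\bar m/(M\partial_y\bar\theta)$ relative to the initial one. The logarithm of this density is $\int_0^ts(2\bar g-\bar g'')(\bar\theta)$. By Lemma~\ref{lem:ref}, its modulus is at most $\epsilon(t):=C(t+\kappa t^2)$.

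Let $v$ solve $\ip{\dot v}w=-\mathcal A_0(v,w)$ for all $w$, with $v(0)=f$. Its mode $j=lk$ decays at the rate
\[
\frac{M(j^2+2)}{\pi(j^2-1)^2}=(1+o(1))\frac{\kappa}{\pi l^2}.
\]
Put $w=f-\bar h-v$. While $\epsilon\le1$, equation \eqref{eq:hdot} and the Cauchy--Schwarz inequality give
\[
\frac12\frac{\mathrm d}{\mathrm dt}\norm w^2=-\mathcal A_t(w,w)-(\mathcal A_t-\mathcal A_0)(v,w)\le C\epsilon^2\mathcal A_0(v,v).
\]
Since $\int_0^\infty\mathcal A_0(v,v)\dd t\le\norm f^2/2$, we obtain $\norm{w(t)}\le C\epsilon(t)$. This bound is trivial when $\epsilon>1$, so the first claim follows. For the second, fix $\tau=\tau_2$ large, then take $C_\eps$ large, and use that $J$ is nonincreasing.
\end{proof}

\subsection{Above the cutoff}
When $k^2$ is large compared with $M$, the neurons condense before they have enough mass to fit the target. The remaining question is whether the clusters split as they grow. The sign of the residual at a kink decides this, in agreement with the splitting criterion of \cite{splitting}. For the lattice solution, the sign does not change until $A(t)$ reaches $F(0)$.

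\begin{theorem}\label{thm:high}
Assume \eqref{F1}. There are $c_0,c_1>0$, depending only on $F$, with the following property. Fix $\delta>0$ and $0<A_1<F(0)$, and let
\[
n\ge k^{3+\delta},\qquad0<M\le c_0k^2,\qquad T=8F(0)^{-1}\min\{\log n,c_0k^2\}.
\]
There is a deterministic solution $\mm$ of \eqref{eq:logistic}, with $M/4\le\mm(0)\le2M$, such that the following hold with high probability.
\begin{enumerate}
\item[(a)] If $n\le\ee^{c_0k^2}$, then uniformly over all $t\ge T$ with $A(t)\le A_1$,
\begin{equation}\label{eq:track}
\norm{h-A(t)\tri(k\,\cdot)}_\infty=o(1).
\end{equation}
\item[(b)] If $n\le\ee^{c_0k^2}$ and \eqref{F2} holds, then \eqref{eq:track} holds uniformly over all $t\ge T$, and
\[
h\longrightarrow\frac{\ip f\Delta}{\norm\Delta^2}\,\Delta=A_*\tri(k\,\cdot)+O(k^{-2})\qquad\text{in $L^2$ as }t\to\infty.
\]
\item[(c)] If $n>\ee^{c_0k^2}$, the conclusion of (a) still holds for $t\le c_1k^4$.
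\end{enumerate}
\end{theorem}

\begin{proof}
We are in case (H), and we take $\mm$ from Lemma~\ref{lem:clusters}. Let cluster $i$ be the new cell $\mathcal C_i$. Give it measure $1/(2k)$, shared among its neurons in proportion to their masses at time $T$. Then $m(T)=2k\mu_i$ on $\mathcal C_i$. We compare with the lattice solution $\tilde m=\mm$, $\tilde\theta=x_i$, $\tilde h=\mm\Delta$, and redefine $\xi,\beta,u,Q$ accordingly. We only consider times $t\ge T$ with $A(t)\le A_1$, so $\mm\le Ck^2$. In Steps 1--3 there are no late neurons.

Put $e(\xi)=\lambda-s\tilde g(x_i+\xi)$ with $s=(-1)^{i+1}$. This function does not depend on $i$, and $e(0)=e'(0)=0$. By \eqref{eq:G} and \eqref{eq:Delta},
\[
e''(\xi)=F(k\xi)-A(t)\tri(k\xi)+O(k^{-2}).
\]
Since $A_1<F(0)$, there are $r_1,c_2>0$ such that $2c_2\le e''\le C$ for $|\xi|\le r_1/k$. We work on the maximal time interval, starting at $T$, on which
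\begin{equation}\label{eq:boot2}
\sup|\xi|\le r_1/k,\qquad\norm{u''}_\infty\le c_2.
\end{equation}
At time $T$, Lemmas~\ref{lem:clusters} and~\ref{lem:sup}, with $N\ge k^{3+\delta}$, give $\sup|\beta|=o(1)$, $\sup|\xi|=o(1/k)$ and $\norm{u''}_\infty=o(1)$.

\emph{Step 1: two differential inequalities.} Define the modulated energy
\[
\mathcal F=\tfrac12\norm{h-\tilde h}^2+\int m\,e(\xi)=J(h)-J(\tilde h)+\lambda\Bigl(\int m-\mm\Bigr).
\]
The second expression follows by expanding the square. In \eqref{eq:QB}, the first integral is $2\lambda Q$. The next two add up to $-\int me+\mm\int(e-\xi e')$. Since $e-\xi e'\le-c_2\xi^2$, the last term absorbs $\mathcal R$. Hence
\begin{equation}\label{eq:Q2}
\dot Q\le2\lambda Q-\mathcal F.
\end{equation}
Next differentiate the second expression for $\mathcal F$. The derivative of $J(\tilde h)$ is $-\lambda\dot\mm$, so by \eqref{eq:hdot}
\begin{align*}
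\dot{\mathcal F}&=\int m\,(2\lambda sg-2g^2-g'^2)(\theta)+\dot\lambda\Bigl(\int m-\mm\Bigr)\\
&\le2\lambda\int m\,\bigl(\lambda-sg(\theta)\bigr)-2\lambda\mm\norm\Delta^2\Bigl(\int m-\mm\Bigr).
\end{align*}
Here $\int m(\lambda-sg(\theta))=\int me+\norm{h-\tilde h}^2+\ip{h-\tilde h}{\tilde h}$. By \eqref{eq:anti}, $|\G\Delta|\le\norm\Delta^2$, and therefore $\ip{h-\tilde h}{\tilde h}\le\mm\norm\Delta^2(\int m-\mm)$. The terms containing $\int m-\mm$ cancel. As $\lambda>0$ and $e\ge0$, we obtain
\begin{equation}\label{eq:F2}
\dot{\mathcal F}\le4\lambda\mathcal F.
\end{equation}

\emph{Step 2: a Lyapunov function.} Put $q=Q/\mm$ and $\phi=\mathcal F/\mm$. Since $\dot\mm=2\lambda\mm$, inequalities \eqref{eq:Q2} and \eqref{eq:F2} give
\begin{equation}\label{eq:lyap}
\dot q\le-\phi,\qquad\dot\phi\le2\lambda_0\phi.
\end{equation}
Thus $\mathcal L=\phi+2\lambda_0q$ is nonincreasing. By Lemma~\ref{lem:clusters} and $\lambda_0\asymp k^{-2}$, we have $\mathcal L(T)\le N^{-1+o(1)}=o(k^{-3})$. Hence $\phi=o(k^{-3})$ and $q=o(k^{-1})$, uniformly in time.

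\emph{Step 3: no neuron leaves its cluster.} Each cell has measure $1/(2k)$, and $e\ge c_2\xi^2$. Uniformly in $i$ and $t$, Step 2 therefore gives
\[
2k\int_{\mathcal C_i}\psi(\beta)=o(1),\qquad2k\int_{\mathcal C_i}|\ee^\beta-1|=o(1),\qquad2k\int_{\mathcal C_i}\ee^\beta\xi^2=o(k^{-2}).
\]
So each cluster contains a neuron with $|\xi|=o(1/k)$. By \eqref{eq:boot2}, $sg''\le-c_2$ within $r_1/k$ of the wells. The diameter of each cluster is therefore nonincreasing, and it remains $o(1/k)$. Thus $\sup|\xi|=o(1/k)$. In Lemma~\ref{lem:sup} we now have $D_i=o(\mm/k)$, so
\[
\norm{h-\tilde h}_\infty\le C\sqrt{k\mm\phi}+o(\mm/k^2)=o(1).
\]
By \eqref{eq:G}, $\norm{u''}_\infty=o(1)$. Both inequalities in \eqref{eq:boot2} are thus strict for large $k$, and they hold as long as $A(t)\le A_1$. This proves (a).

Under \eqref{F2}, choose $A_*<A_1<F(0)$. Then $A(t)\le A_1$ for all $t$. By \eqref{eq:lyap}, $\phi$ is integrable on $[T,\infty)$, and $\phi(t)\le\ee^{2\lambda_0}\int_{t-1}^t\phi\to0$. Since $\mm\to\mm_*$, this proves (b).

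\emph{Step 4: larger widths.} Now $N=\ee^{c_0k^2}$. Repeat the argument with $h^c$ in place of $h$, and add the conditions $\mu,\mathcal L\le N^{-1/4}$ to \eqref{eq:boot2}. The late neurons perturb the field $g$ by at most $C\mu$ in $C^2$. This adds at most $C\mu\mm$ to the right sides of \eqref{eq:Q2} and \eqref{eq:F2}, so $\dot{\mathcal L}\le C\mu$. Step 3 is unchanged, because $sg''$ remains negative near the wells.

By \eqref{eq:anti}, the full field has supremum at most $Ck^{-2}+\norm{h^c-\tilde h}+C\mu\le Ck^{-2}$. Hence $\dot\mu\le Ck^{-2}\mu$. By \eqref{eq:mu}, $\mu\le N^{-1/3}$ for $t\le c_1k^4$ if $c_1$ is small, and then $\mathcal L\le N^{-1/3+o(1)}$. The added conditions are therefore preserved. Since $\norm{h-h^c}_\infty\le\mu$, this proves (c).
\end{proof}

The limit in (b) comes from a local minimum, and not from a saddle protected by symmetry. Indeed, let $h_*=\mm_*\Delta$ and $g_*=\G(f-h_*)$. For any parameters, balanced or not,
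\[
J(h)-J(h_*)=\tfrac12\norm{h-h_*}^2-\sum_ja_j|\bm w_j|\,g_*(\theta_j),
\]
and $-sg_*=e\ge0$ around the wells of sign $s$.

\subsection{Learning times}
Let $\hat h_l(t)=\frac2\pi\ip h{\cos(lk\,\cdot)}$. For $b_l\ne0$ and $0<\eps<1$, define
\[
T_\eps(lk)=\inf\bigl\{t:|\hat h_l(t')-b_l|\le\eps|b_l|\text{ for all }t'\ge t\bigr\},\qquad\eps_l=\Bigl|1-\frac{8A_*}{\pi^2l^2b_l}\Bigr|.
\]

\begin{corollary}\label{cor:times}
The following hold with high probability.
\begin{enumerate}
\item[(a)] If $M\le\sqrt n$ and $M/k^2\to\infty$, then $T_\eps(lk)=(1+o(1))\,\pi l^2k^2M^{-1}\log(1/\eps)$.
\item[(b)] Assume \eqref{F1}, \eqref{F2}, $M\le c_0k^2$ and $k^{3+\delta}\le n\le\ee^{c_0k^2}$. If $\eps<\eps_l$, then $T_\eps(lk)=\infty$. If $\eps>\eps_l$ and $M/k^2\to0$, then
\[
T_\eps(lk)=\frac1{2\lambda_0}\Bigl(\log\frac{k^2}M+O(1)\Bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Apply Theorem~\ref{thm:low} with $\tau_1$ small and $\tau_2$ large. On $[\tau_1,\tau_2]$, the relative error is $\ee^{-\tau/(\pi l^2)}+o(1)$. Afterwards it stays below $\eps$, since $J$ is nonincreasing.

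(b) For $t\ge T$, Theorem~\ref{thm:high}(b) gives $\hat h_l(t)=8A(t)/(\pi^2l^2)+o(1)$. The limiting relative error is $\eps_l+o(1)$, which proves the first claim. If $M/k^2\to0$, then $A$ increases from $A(T)=o(1)$ to $A_*+o(1)$. For $\eps>\eps_l$, the learning time therefore lies between the times at which $A$ takes two fixed values in $(0,A_*)$. The formula
\[
\mm(t)=\frac{\mm_*}{1+(\mm_*/\mm(0)-1)\,\ee^{-2\lambda_0t}}
\]
shows that both times have the stated form.
\end{proof}

\subsection{Examples}
Unless stated otherwise, the examples assume $M\le c_0k^2$ and $k^{3+\delta}\le n\le\ee^{c_0k^2}$. Numerical values are limits as $k\to\infty$.

\paragraph{Two frequencies.}
Let $F=\cos y+b\cos ly$, with $l\ge3$ odd and $1/4\le b\le1$. Condition \eqref{F1} follows from $|\sin ly|<l\sin y$ on $(0,\pi)$. Condition \eqref{F2} is most restrictive at $l=3$, $b=1/4$, where it is the true inequality $\pi^2>148/15$.

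For $l=3$ and $b=1$, the two learned coefficients are $320/(3\pi^4)\approx1.095$ and $320/(27\pi^4)\approx0.122$. The relative $L^2$ error is about $0.626$. Since $\lambda_0\sim10/(9k^2)$, this gives \eqref{eq:summary}. For $n>\ee^{c_0k^2}$, however large, Theorem~\ref{thm:high}(c) still gives $T_\eps(3k)\ge c_1k^4$ when $\eps\le0.8$.

\paragraph{Many frequencies.}
Let $F=\cos y+\cos3y+\dots+\cos(2L-1)y=\sin(2Ly)/(2\sin y)$ with $L\ge2$. Condition \eqref{F1} holds because $1/\sin y$ decreases on $(0,\pi/2]$ and $G(\pi-y)=G(y)$. Condition \eqref{F2} holds because $A_*<3/2$. The limit captures the fraction $96\pi^{-4}L^{-1}(\sum_lb_l/l^2)^2<3/(2L)$ of $\norm f^2$. The final relative error can thus be arbitrarily close to one.

\paragraph{One frequency.}
For $F=\cos y$, \eqref{F1} holds and \eqref{F2} fails. Let $M/k^2\to0$. Up to time $T$, we have $|\hat h_1|\le Ck^{-2}\int m=o(1)$. By Theorem~\ref{thm:high}(a), $\hat h_1$ first reaches any fixed level in $(0,8/\pi^2)$ at time $\frac12(k^2-1)(\log(k^2/M)+O(1))$.

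\paragraph{Frozen features.}
Suppose that only the $a_j$ are trained. The model is then a linear class, and it converges to the projection of $f$ onto the span of the $\sigma_{\theta_j(0)}$. Every target \eqref{eq:target} satisfies $f=\frac12\int_0^{2\pi}(f''+f)(\theta)\,\sigma_\theta\dd\theta$. With high probability, every $\theta$ is within $C\log n/n$ of an initial angle. The projection error is therefore at most $Ck^2\log n/n=o(1)$. So the capacity missing in Theorem~\ref{thm:high}(b) was present at initialization, and training the hidden layer removed it.

\section{Conclusion}\label{sec:concl}
For the fully trained network \eqref{eq:net}, the frequency principle takes two forms, separated at $k\asymp\sqrt M$. Below the cutoff it is a statement about speed, and the kernel rates are correct. Above the cutoff, the lowest frequency of the target can capture every neuron, after which the higher frequencies are never fitted. The learning curve and its limit are explicit in this regime.

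The results concern population gradient flow on the circle, balanced initialization and the targets \eqref{eq:target}. They do not cover widths below $k^{3+\delta}$. The permanent failure depends on the amplitudes and signs of the components through \eqref{F1} and \eqref{F2}. When \eqref{F2} fails, we describe the flow only until the amplitude approaches $F(0)$. We expect the clusters to split at a later time, but we have not proved this. Independent Gaussian output weights, higher input dimension and deeper networks also remain open.

\end{document}
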